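# Classification with Reject Option: The Exact Price of a Distribution-free Error Guarantee when Only Rejected Objects Are Labelled

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier with reject option passes difficult objects to an expert, and these are often the only objects whose labels become known. Its errors are then never observed. We determine how many objects such a binary classifier must reject in order to guarantee, with probability $1-\delta$, at most $n\varepsilon$ errors in $n$ trials. For every distribution with Bayes error above $\varepsilon$, the asymptotic answer is an explicit function $r(\varepsilon,\kappa)$, where $\kappa=\ln(1/\delta)/n$. It adds a third axis, confidence, to Chow's error-reject curve. For small $\kappa$, it typically exceeds that curve by an explicit multiple of $\kappa^{1/3}$.

The lower bound applies to every method that is valid for i.i.d. data, even one designed for the true distribution. It is attained by a wrapper around a probabilistic classifier trained on the rejected examples, and the error guarantee of this wrapper holds for arbitrary data sequences.

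## Highlights

- **Exact trade-off:** Matching bounds relate error rate, reject rate and confidence, distribution by distribution.
- **No exchangeability needed:** Validity against an adaptive adversary has the same asymptotic price as validity for i.i.d. data.
- **Checking costs more than learning:** The guarantee costs order $n^{2/3}\ln^{1/3}(1/\delta)$ rejections. Learning which of $N$ models is correct adds only $O(\sqrt{n\ln N})$.

## 1. Introduction

Machine learning with reject option lets a model abstain when it is likely to be wrong. Chow (1970) found the best trade-off between error rate and reject rate when the data distribution is known and trusted. In applications, we want an error guarantee that survives when the model is wrong.

Hallberg Szabadváry et al. (2025) obtain such a guarantee from conformal prediction (CP; Vovk et al., 2022) by accepting only singleton prediction sets. After $n$ trials with $e$ empty sets and $s$ singletons, they estimate the error rate of the accepted predictions by $(n\varepsilon-e)/s$. As they point out, their exact result requires every label to be revealed, which defeats the purpose of predicting it. Their offline alternative needs a labelled calibration set and a safety margin. This leaves open what can be guaranteed when labels are obtained only by rejecting, and how close to Chow's curve one can then come.

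The main contribution of this work is to answer that question with matching bounds (Proposition 3). The optimal rejector is not a threshold rule. It also rejects easy objects at random, with probabilities that we give explicitly.

Without objects, our protocol is the continuous inspection problem of Dodge (1943) and Wald and Wolfowitz (1945), who control a long-run defect rate. Gangrade et al. (2021) study classification with the same feedback, and find worst-case rates against competitors that make no errors. Skalse et al. (2026) bound the expected coverage on arbitrary streams when deployed predictions receive no feedback. High-probability guarantees from sampled labels appear in Geifman and El-Yaniv (2017), Xu et al. (2024) and Candès et al. (2025). To our knowledge, none of these works identifies the smallest reject rate that a valid method can have on a given distribution.

Several ingredients are borrowed. The exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006). Sampling in proportion to a standard deviation goes back to Neyman (1934), and is used by Zrnic and Candès (2024) and Xu et al. (2024). Our lower bound uses a change of measure in the tradition of Lai and Robbins (1985). Our rejector combines a betting martingale (Waudby-Smith & Ramdas, 2024) with dual gradient steps (Zinkevich, 2003; Balseiro et al., 2023) and inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020).

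Section 2 describes the protocol, and Section 3 discusses validity. Section 4 constructs the rejector, and Section 5 gives its error rate and the optimal reject rate. An example and conclusions follow. The longer proofs are in the appendices.

## 2. Classification with labels on rejection

Let $\boldsymbol X$ be a measurable object space and $\boldsymbol Y=\{0,1\}$. At each trial $i=1,\dots,n$:

1. Reality chooses an example $(x_i,y_i)$ and reveals $x_i$.
2. The rejector draws a decision $a_i\in\{0,1,\circledR\}$, where $\circledR$ means rejection.
3. The label $y_i$ is revealed if and only if $a_i=\circledR$.

Let $\mathrm{err}_i$ indicate that $a_i=1-y_i$, and let $\mathrm{rej}_i$ indicate that $a_i=\circledR$. Their totals are $\mathrm{Err}_n$ and $\mathrm{Rej}_n$, and $s=n-\mathrm{Rej}_n$ predictions are accepted.

We measure efficiency on i.i.d. examples from a distribution $P$. Write $p(x)=P(Y=1\mid x)$ and $\eta(x)=\min\{p(x),1-p(x)\}$. The Bayes error is $\bar\eta=\mathbb E\eta(X)$. Throughout, we assume that rejection is needed:
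$$\varepsilon>0,\qquad d:=\bar\eta-\varepsilon>0.$$

Put $\phi_{0,\lambda}(\eta)=\min\{1,\lambda\eta\}$. In Lagrangian form, Chow's smallest reject rate at error rate $b$ is
$$r_0(b)=\max_{\lambda\ge0}\{\mathbb E\phi_{0,\lambda}(\eta(X))-\lambda b\}.\tag{1}$$
If $\lambda=1/t$ is a maximiser, Chow's rule accepts when $\eta(x)<t$ and rejects when $\eta(x)>t$. For $b\le\varepsilon$, the objective increases strictly on $[0,2]$, so $t\le1/2$.

## 3. Validity without the labels of accepted objects

A *$\delta$-certificate* is a number $U$, computed from what the rejector has seen, such that $\mathbb P(\mathrm{Err}_n>U)\le\delta$ under every i.i.d. distribution. The error rate among accepted predictions is then certified to be at most $U/s$.

A rejector is *strongly $(\varepsilon,\delta)$-valid* if $\mathbb P(\mathrm{Err}_n>n\varepsilon)\le\delta$ for every strategy of Reality, including strategies that react to past decisions. In this case $U=n\varepsilon$ is a certificate, and $U/s$ is the formula of Hallberg Szabadváry et al. (2025) with $e=0$. We write
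$$L=\ln(1/\delta),\qquad\kappa=L/n.$$

One might ask instead for the independent errors of online CP. For small $\varepsilon$, this forces us to reject almost everything, however easy the problem is.

**Proposition 1.** *Suppose that, under every i.i.d. distribution, the errors of a rejector are dominated by independent Bernoulli($\varepsilon$) variables. Then, under every $P$,*
$$\mathbb P(s\ge4\sqrt\varepsilon\,n)\le(\mathrm e^2/8)^{4\sqrt\varepsilon\,n}.$$

*Proof.* Let $k=\lceil4\sqrt\varepsilon\,n\rceil$. We may assume $k\le n$. Obtain $Q$ from $P$ by replacing the label with a fair coin toss with probability $k/n$.

Consider a run on the original data with $s\ge k$. Suppose no rejected label is replaced, and the first $k$ accepted labels are replaced by the opposite of the prediction. This has conditional probability at least $(1-k/n)^{n-k}(k/2n)^k\ge(k/(2\mathrm en))^k$. The run on the new data then makes the same decisions and at least $k$ errors. Hence
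$$\mathbb P(s\ge k)\Big(\frac{k}{2\mathrm en}\Big)^k\le\binom nk\varepsilon^k\le\Big(\frac{\mathrm en\varepsilon}k\Big)^k.\qquad\square$$

## 4. Probabilistic classifiers as models with reject option

Since errors cannot be counted, our rejector pays an observable *charge* $c_i$ at every trial. Fix $\gamma>0$. A randomised decision with charges is *fair* if
$$\mathbb E\big[\mathrm e^{\gamma(\mathrm{err}-c)}\mid y\big]=1\quad\text{for }y=0,1.\tag{2}$$
The charge may depend on $y$ only when the object is rejected.

### The elementary rule

Let $\mathrm{kl}$ be the binary Kullback–Leibler divergence, and define
$$\psi_\gamma(q)=\frac{\ln(1-q+q\mathrm e^\gamma)}\gamma=\max_{u\in[0,1]}\Big\{u-\frac{\mathrm{kl}(u,q)}\gamma\Big\}.\tag{3}$$
The maximum is attained at $\tilde q=q\mathrm e^\gamma/(1-q+q\mathrm e^\gamma)$. For $\eta\in[0,1/2]$, let
$$\phi_{\gamma,\lambda}(\eta)=\max_{q\in[\eta,1/2]}\min\Big\{1-\frac\lambda\gamma\mathrm{kl}(\eta,q),\ \lambda\psi_\gamma(q)\Big\}.\tag{4}$$
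For $\lambda>0$, the first term decreases strictly in $q$ and the second increases strictly, so the maximiser $q$ is unique.

Suppose a model predicts $\hat y$ with estimated error probability $\eta\in(0,1/2]$. The *elementary rule* uses the first case that applies.

1. If $\lambda\psi_\gamma(\eta)\ge1$, reject at charge $0$.
2. If $q=1/2$, predict by a fair coin toss at charge $\psi_\gamma(1/2)$.
3. Otherwise, the two terms in (4) are equal at $q$. Let $\rho=(\tilde q-q)/(\tilde q-\eta)$.
   - With probability $1-\rho$, predict $\hat y$ at charge $\psi_\gamma(q)$.
   - With probability $\rho$, reject. The charge is $\frac1\gamma\ln\frac q\eta$ if $y\ne\hat y$, and $\frac1\gamma\ln\frac{1-q}{1-\eta}$ if $y=\hat y$.

The first two cases are clearly fair. In the third, $\rho\eta+(1-\rho)\tilde q=q$, so the two expectations in (2) are
$$\rho\frac\eta q+(1-\rho)\frac{\tilde q}q=1,\qquad\rho\frac{1-\eta}{1-q}+(1-\rho)\frac{1-\tilde q}{1-q}=1.$$
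If the estimate $\eta$ is correct, then in all three cases
$$\mathbb E[\mathrm{rej}+\lambda c]=\phi_{\gamma,\lambda}(\eta).\tag{5}$$

### The auditing rejector

Take any underlying model that outputs an estimate $f_i\in[0,1]$ of $p(x_i)$. It may be retrained on everything observed so far. Choose $\gamma>\kappa/\varepsilon$ and $\zeta\in(0,1/2]$, and set
$$b=\varepsilon-\kappa/\gamma,\qquad\beta=\gamma^{1/4}n^{-1/2},\qquad\lambda_1=1.$$
At trial $i$, the *auditing rejector* proceeds as follows.

1. If $c_1+\dots+c_{i-1}>nb-1$, reject this and all later objects at charge $0$.
2. Otherwise, let $\hat y_i$ be the label favoured by $f_i$, and put
$$\hat\eta_i=\max\{\zeta,\min\{f_i,1-f_i\}\},\qquad g_i=\Big(\frac1{\max\{\lambda_i,2\}}-\hat\eta_i\Big)_+ .$$
Let $\nu_i=\min\{1,\sqrt\gamma/g_i\}$, with $\nu_i=1$ if $g_i=0$.
3. With probability $\zeta\nu_i$, reject at charge $0$. Otherwise, use the elementary rule for $(\lambda_i,\hat y_i,\hat\eta_i)$.
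4. Let $\lambda_{i+1}$ be the point of $[\zeta,2/b]$ nearest to $\lambda_i+\beta(c_i-b)$.

## 5. Error rate and reject rate

### 5.1. The error guarantee

**Proposition 2.** *The auditing rejector is strongly $(\varepsilon,\delta)$-valid for every underlying model.*

*Proof.* Let $C_i=c_1+\dots+c_i$. By (2), $\exp(\gamma(\mathrm{Err}_i-C_i))$ is a nonnegative martingale under any strategy of Reality. By Ville's inequality, with probability at least $1-\delta$ we have $\mathrm{Err}_i\le C_i+L/\gamma$ for all $i$.

An acceptance is charged at most $1$, so $C_i\le nb$ at the last accepted trial. No errors occur after that trial. Thus $\mathrm{Err}_n\le nb+L/\gamma=n\varepsilon$. $\square$

### 5.2. The optimal reject rate

In analogy with (1), define
$$r_\gamma(b)=\max_{\lambda\ge0}\{\mathbb E\phi_{\gamma,\lambda}(\eta(X))-\lambda b\},\qquad r(\varepsilon,\kappa)=\inf_{\gamma>\kappa/\varepsilon}r_\gamma\Big(\varepsilon-\frac\kappa\gamma\Big).\tag{6}$$
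We assess the underlying model only on the objects whose labels it receives:
$$\mathcal R_n=\mathbb E\sum_{i=1}^n\mathrm{rej}_i\,(f_i-p(x_i))^2.$$
We can now state the main result.

**Proposition 3.** *Fix any $P$ and $0<\varepsilon<\bar\eta$. Let $\delta_n\to0$, with $\kappa_n=\ln(1/\delta_n)/n$ bounded.*

*(a) For any rejectors with $\delta_n$-certificates $U_n$, and any $\alpha>0$, we have under $P$*
$$\mathbb P\Big(U_n\le n\varepsilon\ \text{ and }\ \frac{\mathrm{Rej}_n}n\le r(\varepsilon,\kappa_n)-\alpha\kappa_n^{1/3}\Big)\to0.$$

*(b) If the underlying model ensures $\mathcal R_n=o(n\kappa_n^{2/3})$, then the auditing rejector with suitable $\gamma_n,\zeta_n$ satisfies*
$$\mathbb E\Big|\frac{\mathrm{Rej}_n}n-r(\varepsilon,\kappa_n)\Big|=o(\kappa_n^{1/3}).$$

The proofs are in Appendices B and C. The rejectors in (a) may be designed for $P$, and the choice $f_i=p(x_i)$ always meets the condition in (b). So (6) is the optimal reject rate without any regularity assumption on $P$. It is the same whether we require validity for i.i.d. data or against an adversary.

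The formula has an information-theoretic meaning. Let $\pi(a\mid x)$ be a randomised decision rule. Call a law $M$ of $(X,A,Y)$ *compatible* if $X\sim P_X$, $A\sim\pi(\cdot\mid X)$, and rejected labels follow $P(\cdot\mid X)$. Accepted labels may follow any law. Let
$$W(\pi,\kappa)=\sup\{M(A=1-Y):M\text{ compatible},\ I_M(A;Y\mid X)\le\kappa\},$$
where $I_M$ is conditional mutual information.

**Proposition 4.** *For $\kappa>0$, $r(\varepsilon,\kappa)$ is the infimum of the reject rates of rules $\pi$ with $W(\pi,\kappa)<\varepsilon$.*

In words, a rule must remain safe even if its random decisions happen to share $\kappa$ nats per trial with the labels.

For small $\kappa$, the price has a closed form. Chow's threshold $t$ is unique for all but countably many $\varepsilon$, since $r_0$ is convex.

**Proposition 5.** *If $t$ is unique at $\varepsilon$, then as $\kappa\to0$,*
$$r(\varepsilon,\kappa)=r_0(\varepsilon)+\frac3t\Big(\frac{V^2\kappa}2\Big)^{1/3}+o(\kappa^{1/3}),\qquad V=\mathbb E\sqrt{\eta(1-\eta)(t-\eta)_+}.\tag{7}$$
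*If $V>0$, then any $\gamma\sim(2\kappa^2/V^2)^{1/3}$ attains this expansion in (6).*

Both propositions are proved in Appendix A. Note that $V>0$ whenever $P(0<\eta<t)>0$. For such objects, the elementary rule rejects with probability
$$\rho\sim\sqrt{\frac{\gamma\,\eta(1-\eta)}{2(t-\eta)}}.\tag{8}$$

**Remark 1.** If all labels were revealed, we could run Chow's rule and stop accepting after $\lfloor n\varepsilon\rfloor$ errors. This gives $\delta=0$ for $O(\sqrt n)$ extra rejections. The second term of (7) is thus due to the missing labels.

### 5.3. Learning the model

Part (b) follows from a finite-sample bound, proved in Appendix C.

**Proposition 6.** *If $\zeta\le\min\{d,b/4\}$, the auditing rejector satisfies $\mathbb E|\mathrm{Rej}_n/n-r_\gamma(b)|\le C\,\Xi$, where*
$$\Xi=\zeta^{1/8}\sqrt\gamma+\zeta^{-4}\Big(\frac{\mathcal R_n}{n\sqrt\gamma}+\frac1{n^{1/2}\gamma^{1/4}}\Big).$$
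*The constant $C$ depends only on positive lower bounds for $b$ and $d$, and an upper bound for $\gamma$.*

Suppose $\mathcal R_n\le\bar{\mathcal R}\le n$, $L\ge1$ and $\kappa\le(\varepsilon/2)^3$. Take $\gamma=\max\{\kappa^{2/3},\bar{\mathcal R}/n\}$ and a fixed small $\zeta$. Together with (11) below, this gives
$$\mathbb E\,\mathrm{Rej}_n\le nr_0(\varepsilon)+O\big(n^{2/3}L^{1/3}+\sqrt{n\bar{\mathcal R}}\big).$$
The complexity of the model does not multiply the $n^{2/3}$ term.

For example, let $f_i$ be the Bayesian mixture of models $p_1,p_2,\dots$ with prior weights $w_k$, updated on the revealed labels. Its log loss on these labels exceeds that of $p_k$ by at most $\ln(1/w_k)$. Labels are independent of decisions given the object and the past, so Pinsker's inequality gives
$$2\mathcal R_n\le\ln(1/w_k)+n\,\mathbb E\,\mathrm{kl}(p(X),p_k(X)).$$
If one of $N$ equally weighted models is correct, then $\mathcal R_n\le\frac12\ln N$. On a Euclidean object space, a suitable countable family gives $\mathcal R_n=o(n)$ for every $P$, which suffices for fixed $\kappa$.

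For $\kappa\to0$, the tuning parameters can also be learnt.

**Proposition 7.** *Let $\delta_n\to0$ and $\kappa_n\to0$. Given an underlying model, there is a single sequence of strongly $(\varepsilon,\delta_n)$-valid rejectors with the following property. Under every $P$ with $d>0$, unique $t$, $V>0$ and $\mathcal R_n=O(n^{1/3})$, its reject rate has the expansion (7) in probability.*

## 6. Numerical example

Let $p(X)$ be uniform on $[0,1]$, and take $\varepsilon=0.04$. Then $t=0.2$ and $r_0(\varepsilon)=0.6$, so Chow's rule errs on one tenth of its accepted predictions. Integration gives $V\approx0.0298$, and (7) becomes
$$r(0.04,\kappa)\approx0.6+1.14\,\kappa^{1/3}.$$
For $n=10^6$ and $\delta=10^{-3}$, the second term amounts to about 22,000 rejections. By (8), an object with $\eta=0.01$ is rejected with probability about $0.01$, and one with $\eta=0.1$ with probability about $0.05$.

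For comparison, consider an offline inductive CP with the ideal score, calibrated on a fraction $z$ of the trials. With the Hoeffding correction used by Hallberg Szabadváry et al. (2025), its excess reject rate is, to first order,
$$t^{-1}\big(z\,\mathbb E(t-\eta)_++\sqrt{\kappa/(2z)}\big).$$
The best $z$ gives $2.56\,\kappa^{1/3}$. Using the binomial variance instead gives $1.37\,\kappa^{1/3}$. Proposition 3 shows that this order cannot be improved. Unlike the auditing rejector, however, the offline method needs its score in advance and has no guarantee under distribution shift. These figures are leading-order calculations, not simulations.

## 7. Conclusions

We have determined the trade-off between error rate, reject rate and confidence when only rejected objects are labelled. Independent errors are prohibitively expensive in this setting, but a high-probability guarantee is compatible with approaching Chow's curve. It needs no assumption on the data, and assuming i.i.d. data would not lower its asymptotic price.

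The sharp result requires $\delta\to0$, although arbitrarily slowly, and we have not found the best constant for a fixed $\delta$. The remainder in Proposition 6 is not optimised. Efficiency, unlike validity, requires an accurate underlying model. Unknown horizons and more than two labels are not treated.

## Appendix A. More details on the trade-off function

### A.1. Basic estimates

Write $h=h_{\gamma,\lambda}=\phi_{\gamma,\lambda}-\phi_{0,\lambda}$, and let $q$ be the maximiser in (4).

**Proposition 8.** *Let $\gamma,\lambda>0$.*

*(a) We have $q-\eta\le\sqrt{\gamma(1-\lambda\eta)_+/(2\lambda)}$ and $0\le h\le\lambda(q-\eta)+\lambda\gamma/8$. Moreover, $h\le\sqrt{\lambda\gamma}$.*

*(b) For $0<w\le1$, we have $0\le\phi_{\gamma,\lambda}-\phi_{w\gamma,\lambda}\le(1-w)(\sqrt{\lambda\gamma}+\mathrm e^\gamma-1)$.*

*(c) For $0<\zeta\le1/2$, we have $h(\zeta)-h(0)\le C\zeta^{1/8}\sqrt\gamma$, where $C$ depends only on an upper bound for $\lambda$.*

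*Proof.* (a) Jensen's inequality and Hoeffding's lemma give $u\le\psi_\gamma(u)\le u+\gamma/8$. Trying the point $\eta$ in (4) shows that $h\ge0$. Hence $\lambda\,\mathrm{kl}(\eta,q)/\gamma\le1-\phi_{\gamma,\lambda}\le(1-\lambda\eta)_+$, and Pinsker's inequality bounds $q-\eta$.

If $\lambda\eta\ge1$, then $h=0$. Otherwise $h\le\lambda(\psi_\gamma(q)-\eta)$, which gives the second bound. Finally, $h\le\min\{1,\sqrt{\lambda\gamma/2}+\lambda\gamma/8\}\le\sqrt{\lambda\gamma}$.

(b) Monotonicity follows from (3) and (4). For the upper bound we may assume $\lambda\eta<1$. Then $\lambda q\le1$, because either $q=\eta$ or the second term of (4) is at most the first.

Put $q'=wq+(1-w)\eta$ and $u'=w\tilde q+(1-w)\eta$. Joint convexity gives $\mathrm{kl}(\eta,q')\le w\,\mathrm{kl}(\eta,q)$ and $\mathrm{kl}(u',q')\le w\,\mathrm{kl}(\tilde q,q)$. On replacing $(\gamma,q)$ by $(w\gamma,q')$, the first term of (4) therefore does not decrease. By (3), the second decreases by at most $(1-w)\lambda(\tilde q-\eta)$. Now use (a) and $\tilde q-q\le q(\mathrm e^\gamma-1)$.

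(c) The inequality $\mathrm{kl}(\zeta,q)\ge(q-\zeta)^2/(2q)$ gives
$$h(\zeta)\le\sqrt{2\lambda\gamma\zeta}+2\gamma+\lambda\gamma/8.$$
This suffices if $\gamma\le\zeta^{1/4}$. Also, $\mathrm{kl}(0,q)\le\mathrm{kl}(\zeta,q)+2\sqrt\zeta$, since $q\le1/2$ and the binary entropy of $\zeta$ is at most $2\sqrt\zeta$. Using the same $q$ at $\eta=0$ gives $h(\zeta)-h(0)\le2\lambda\sqrt\zeta/\gamma$. This suffices if $\gamma>\zeta^{1/4}$. $\square$

We shall also use $\mathrm e^{-z}-1+z\ge z^2/(2+z_+)$. For $z_0\ge0$, it implies
$$Z\le z_0,\quad\mathbb E\mathrm e^{-Z}\le1\quad\Longrightarrow\quad\mathbb EZ^2\le(2+z_0)\,\mathbb EZ.\tag{9}$$

### A.2. The relevant parameter range

Let $0<b\le b'\le\varepsilon$ and $\gamma\ge0$. Trying $\lambda=2$ gives $r_\gamma(b)\ge2d$. Since $\phi_{\gamma,\lambda}\le\min\{1,\lambda\}$, every maximiser for $r_\gamma(b)$ satisfies
$$2d\le\lambda\le1/b.\tag{10}$$
Using also Proposition 8(a) and $t\le1/2$, we obtain
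$$\begin{gathered}r_\gamma(b)\le r_\gamma(b')+\frac{b'-b}b,\qquad r_0(b)\le r_\gamma(b)\le r_0(b)+\sqrt{\gamma/b},\\ r_0(b)\ge r_0(\varepsilon)+2(\varepsilon-b).\end{gathered}\tag{11}$$

Write $\theta=\kappa^{1/3}$, assumed bounded, and $r=r(\varepsilon,\kappa)$. Let $K$ be a large constant, so that $\theta/K\le\varepsilon/2$. Trying $\gamma=K\theta^2$ for one such $K$ shows that $r\le r_0(\varepsilon)+C_0\theta$ for a constant $C_0>0$. Two facts follow from (11) and monotonicity in $\gamma$.

- **(F1)** If $\kappa/\varepsilon<\gamma\le\theta^2/C_0$, then $r_\gamma(\varepsilon-\kappa/\gamma)\ge r_0(\varepsilon-\kappa/\gamma)\ge r+C_0\theta$.
- **(F2)** Restricting (6) to $\gamma\le K\theta^2$ raises the infimum by at most $2\theta/(K\varepsilon)$.

### A.3. A pointwise inequality

Fix $x$, $\gamma$ and $\lambda>0$. Let $Q$ give probability $q$ to the label that is less likely under $P(\cdot\mid x)$. Define label laws
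$$M_\circledR=P(\cdot\mid x),\qquad M_a(y)\propto Q(y)\,\mathrm e^{\gamma\mathbf 1\{y\ne a\}}\quad(a=0,1).$$
Put $e_\circledR=0$, $e_a=M_a(1-a)$ for $a=0,1$, and $\iota_a=\mathrm{KL}(M_a\Vert Q)$. By (3), $e_a-\iota_a/\gamma=\psi_\gamma(Q(1-a))\ge\psi_\gamma(q)$ for $a=0,1$. Thus all three decisions satisfy
$$\mathbf 1\{a=\circledR\}+\lambda(e_a-\iota_a/\gamma)\ge\phi_{\gamma,\lambda}(\eta(x)).\tag{12}$$

Now take any fair rule with decision probabilities $\pi_a$. The mean of $\mathrm e^{\gamma(\mathrm{err}-c)}$ under $\pi_aQ(y)$ is $1$. The mean charge is the same under $\pi_aM_a(y)$ as under the true label law. The Donsker–Varadhan inequality therefore gives $\mathbb Ec\ge\sum_a\pi_a(e_a-\iota_a/\gamma)$. Hence, for every fair rule and every $\lambda>0$,
$$\mathbb E[\mathrm{rej}+\lambda c\mid x]\ge\phi_{\gamma,\lambda}(\eta(x)).\tag{13}$$

### A.4. Proof of Proposition 4

For fixed $\pi$, the error probability is affine in $M$, and $I_M$ is bounded and convex. The choice $Y\sim P(\cdot\mid X)$ has $I_M=0<\kappa$. Lagrange duality gives
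$$W(\pi,\kappa)=\inf_{\gamma>0}\{\kappa/\gamma+T_\gamma(\pi)\},\qquad T_\gamma(\pi)=\sup_M\{M(A=1-Y)-I_M/\gamma\}\ge0.$$
Given $x$, the mutual information equals $\min_Q\sum_a\pi_a\mathrm{KL}(M_a\Vert Q)$. Maximising over $M_0$ and $M_1$ by (3), we get
$$T_\gamma(\pi)=\mathbb E\sup_Q\Big\{\sum_{a=0,1}\pi_a\psi_\gamma(Q(1-a))-\frac{\pi_\circledR}\gamma\mathrm{KL}(P(\cdot\mid X)\Vert Q)\Big\}.$$
This is convex in $\pi$, and it vanishes when $\pi$ always rejects. So, for $b>0$, Lagrange duality applies again:
$$\inf\{\mathbb E\pi_\circledR:T_\gamma(\pi)<b\}=\sup_{\lambda\ge0}\inf_\pi\{\mathbb E\pi_\circledR+\lambda T_\gamma(\pi)-\lambda b\}.$$
At each $x$, the expression is linear in $\pi$ and concave in $Q$, so the minimax theorem applies. Any $Q$ outside the segment from $P(\cdot\mid x)$ to the uniform law is dominated by an endpoint. The pointwise value is thus (4), and the right-hand side is $r_\gamma(b)$. Take $b=\varepsilon-\kappa/\gamma$ and the infimum over $\gamma$. $\square$

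### A.5. Proof of Proposition 5

Let $\gamma\to0$ and $\lambda\to1/t$. We claim that, for each $\eta$,
$$h_{\gamma,\lambda}(\eta)/\sqrt\gamma\to t^{-1}\sqrt{2\eta(1-\eta)(t-\eta)_+}.$$
For $\eta\ge t$, this follows from Proposition 8(a). For $\eta<t$, we have $q\to\eta<1/2$, and the two terms of (4) are eventually equal. Thus $\mathrm{kl}(\eta,q)=\gamma(t-\eta+o(1))$. Taylor expansion gives
$$q-\eta=\sqrt{2\gamma\eta(1-\eta)(t-\eta)}+o(\sqrt\gamma),$$
which also holds at $\eta=0$, where $q=O(\gamma)$. Since $h=\lambda(q-\eta)+O(\gamma)$, the claim follows, as does (8). Dominated convergence gives $\mathbb Eh/\sqrt\gamma\to\sqrt2\,V/t$.

Now let $\gamma=k\theta^2$, with $\theta\to0$ and $k\to k_0\in(0,\infty)$. The objective of $r_\gamma(\varepsilon-\theta/k)$ is that of $r_0(\varepsilon)$ plus $\lambda\theta/k+\mathbb Eh_{\gamma,\lambda}$. Its maximisers are bounded by (10), and converge to $1/t$ by uniqueness. Evaluating it at $1/t$ and at a maximiser yields
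$$r_\gamma(\varepsilon-\theta/k)=r_0(\varepsilon)+\frac\theta t\Big(\frac1{k_0}+\sqrt{2k_0}\,V\Big)+o(\theta).$$
By (F1) and (F2), we may take the infimum over $k_0$. The infimum of the bracket is $3(V^2/2)^{1/3}$, attained at $k_0=(2/V^2)^{1/3}$ when $V>0$. $\square$

## Appendix B. More details on the lower bound

We prove Proposition 3(a), with $4\alpha$ in place of $\alpha$. Keep the notation $\theta$ and $r$, and let
$$\mathcal G=\{U\le n\varepsilon,\ \mathrm{Rej}_n\le n(r-4\alpha\theta)\}.$$
Note that $L=n\theta^3\to\infty$ and $n\theta^2\to\infty$. Constants in this appendix do not depend on $n$.

A rejector may decide adaptively how much to check, so we use a bounded family of alternative distributions. We show that on $\mathcal G$, one of them makes too many errors while remaining hard to rule out.

### B.1. The alternatives

Choose a large $K\ge2/(\alpha\varepsilon)$, then a small $\xi>0$, and put $w=1-4\xi$. Define
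$$\gamma_j=(1+\xi)^j\max\{\theta^2/C_0,\ \kappa/\varepsilon\},\qquad b_j=\varepsilon-\kappa/\gamma_j.$$
Let $J\ge1$ be the first index with $\gamma_J\ge K\theta^2$. Then $J$ is bounded, $\gamma_J\le2K\theta^2$ and $b_J\ge\varepsilon/2$.

For $1\le j\le J$, let $\lambda_j$ be a maximiser for $r_{\gamma_j}(b_j)$. Since $b_j\ge\varepsilon\xi/2$, Proposition 8(b) and (10) give
$$\mathbb E\phi_{w\gamma_j,\lambda_j}-\lambda_jb_j\ge r-4\xi\Big(\sqrt{\frac{2\gamma_J}{\varepsilon\xi}}+\mathrm e^{\gamma_J}-1\Big)\ge r-\alpha\theta$$
for small enough $\xi$.

Alternative $j$ consists of the laws $Q,M_a$ of Appendix A.3, for the parameters $(w\gamma_j,\lambda_j)$. In alternative $0$, all these laws equal $P(\cdot\mid x)$. For each alternative, define the observable totals
$$E_j=\sum_ie_{a_i}(x_i),\qquad I_j=\sum_i\iota_{a_i}(x_i).$$

Sum (12) over the trials, and apply Chebyshev's inequality to the i.i.d. right-hand sides. On $\mathcal G$, outside an event of vanishing probability, we obtain
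$$E_j\ge n\varepsilon+\frac{I_j}{w\gamma_j}-\frac L{\gamma_j}+\frac{2\alpha n\theta}{\lambda_j}\qquad(1\le j\le J).\tag{14}$$
Without its last term, (14) also holds for $j=0$, where it reads $E_0\ge nb_0$. This is trivial if $b_0=0$. Otherwise $r_0(b_0)\ge r$ by (F1), and the same argument applies to $\mathbf 1\{a=\circledR\}+\lambda e_a\ge\phi_{0,\lambda}$.

We also allow mixtures, in which a hidden coin selects alternative $j-1$ or $j$ independently at each trial. The totals $(E,I)$ of a mixture are the corresponding convex combinations. Put $v=\xi n\theta/(2K)$, and say that an alternative *wins* if
$$E\ge n\varepsilon+v,\qquad I\le(1-\xi)L.$$

### B.2. Some alternative wins

Assume (14). Since $\lambda_J\le2/\varepsilon$, we have
$$E_J\ge n\varepsilon-n\theta/K+\alpha\varepsilon n\theta\ge n\varepsilon+v.$$
So alternative $J$ wins if $I_J\le(1-2\xi)L$. Alternative $0$ wins if $E_0\ge n\varepsilon+v$.

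Suppose neither condition holds, and let $j\ge1$ be the first index with $I_j>(1-2\xi)L$. Tilting by $\mathrm e^\gamma$ raises a probability by at most $\gamma/4$. By Proposition 8(a) and (10),
$$E_j\le E_0+n\big(\sqrt{\gamma_J/(4d)}+\gamma_J/4\big)\le n\varepsilon+Cn\theta.$$
Then (14) implies $I_j\le C_1L$ for a constant $C_1$.

Mix alternatives $j-1$ and $j$, with weights on a grid of mesh $1/\lceil C_1/\xi\rceil$. Consecutive values of $I$ differ by at most $\xi L$, so one mixture has $(1-2\xi)L<I\le(1-\xi)L$. By (14) and $w(1+\xi)\le1-3\xi$, it satisfies
$$E-n\varepsilon\ge\frac I{w\gamma_j}-\frac L{\gamma_{j-1}}=\frac{I-w(1+\xi)L}{w\gamma_j}\ge\frac{\xi L}{\gamma_J}\ge v.$$
This mixture wins. The total number of alternatives used is bounded.

### B.3. Each alternative rarely wins

Fix an alternative, and include its hidden coins in the probability space. Let $\mathbb Q$ draw each object from $P_X$ and its label from the selected law $Q$. The examples are then i.i.d., so $\mathbb Q(\mathrm{Err}_n>U)\le\delta$.

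Let $\mathbb M$ instead draw the coin and the label after the decision, using the selected law $M_{a_i}$. Rejected labels follow $P$, and accepted labels are never seen. So $(E,I,U)$ has the same law under $\mathbb M$ as under $P$.

Write $\ln(d\mathbb M/d\mathbb Q)=\sum_iZ_i$. Since $\eta\le q\le1/2$, we have $Z_i\le\max\{\ln2,\gamma_J\}$. Condition under $\mathbb M$ on the past, $x_i$ and $a_i$. The mean of $Z_i$ is then the $i$th increment of $I$. By (9), its second moment is at most a constant times that increment.

Stop the centred sum of the $Z_i$ before the increments of $I$ total more than $L$. The resulting martingale has variance at most $CL$, so
$$\mathbb M\Big(I\le(1-\xi)L,\ \sum_iZ_i>(1-\xi/2)L\Big)\le\frac{4C}{\xi^2L}.$$
Likewise, $\mathrm{Err}_n-E$ is a martingale sum with variance at most $n/4$, so
$$\mathbb M(E\ge n\varepsilon+v,\ \mathrm{Err}_n\le n\varepsilon)\le\frac n{4v^2}.$$
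Finally, changing measure gives
$$\mathbb M\Big(\mathrm{Err}_n>U,\ \sum_iZ_i\le(1-\xi/2)L\Big)\le\mathrm e^{(1-\xi/2)L}\delta=\mathrm e^{-\xi L/2}.$$
If the alternative wins and $U\le n\varepsilon$, one of these three events occurs. All three bounds tend to zero. A union bound over the alternatives proves $\mathbb P(\mathcal G)\to0$. $\square$

## Appendix C. More details on the auditing rejector

Sections C.1–C.3 prove Proposition 6, with $C$ as described there.

### C.1. One trial

Consider a trial before the rejector stops accepting, and drop the index $i$. Extend $\phi=\phi_{\gamma,\lambda}$ and $\phi_{0,\lambda}$ to $[0,1]$ by symmetry about $1/2$.

Let $u$ be the true probability that $y\ne\hat y$, and put $\Delta=|u-\hat\eta|$. Let $\ell(u)$ be the mean of $\mathrm{rej}+\lambda c$ under the elementary rule. By (5) and (13), $\ell$ is an affine majorant of $\phi$ that touches it at $\hat\eta$. Such a majorant exists at every interior point, so $\phi$ is concave. Hence $B=\ell-\phi$ is convex, nonnegative and zero at $\hat\eta$.

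Suppose an affine function $A$ dominates $B$ on $[0,z]$, where $z>\hat\eta$. Nonnegativity gives $A(0)\le zA(\hat\eta)/(z-\hat\eta)$ and $A(z)\le zA(\hat\eta)/\hat\eta$. Convexity then gives
$$B(u)\le\frac{z\,A(\hat\eta)\,\Delta}{\hat\eta(z-\hat\eta)}\qquad(0\le u\le z).$$
We use this twice. Put $\tau=1/\max\{\lambda,2\}$, so that $\tau\ge b/2\ge2\zeta$.

- With $z=1$ and $A=\ell$, it gives $B(u)\le2\Delta/\zeta$.
- If $\Delta<g$, take $z=\tau$ and $A(u)=\ell(u)-\lambda u$. Then $A(\hat\eta)=h(\hat\eta)\le\sqrt{\lambda\gamma}$, so $B(u)\le C\Delta\sqrt\gamma/(\zeta g)$.

If $\nu<1$ and $\Delta\ge g$, then $\Delta\le\Delta^2/g=\nu\Delta^2/\sqrt\gamma$. In all cases, therefore,
$$B(u)\le\frac C\zeta\Big(\nu\Delta+\frac{\nu\Delta^2}{\sqrt\gamma}\Big)\le C\zeta\sqrt\gamma+\frac{C\nu\Delta^2}{\zeta^3\sqrt\gamma}.$$

We have $\Delta\le|f-p(x)|$ unless $u<\hat\eta=\zeta$. In that exceptional case, the second choice of $A$ and Proposition 8(c) give
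$$B(u)\le B(0)\le\frac\tau{\tau-\zeta}h(\zeta)-h(0)\le C\zeta^{1/8}\sqrt\gamma.$$
Also $\Delta\le g$ in that case, so $\nu\Delta\le\sqrt\gamma$.

The extra rejection in step 3 raises the mean loss by at most
$$\zeta\nu\big(1-\phi_{0,\lambda}(u)\big)\le\zeta\nu\big((1-\lambda/2)_++\lambda g+\lambda\Delta\big).$$
Since $\nu g\le\sqrt\gamma$ and $\nu\Delta\le\sqrt\gamma+\nu\Delta^2/\sqrt\gamma$, we conclude that
$$\mathbb E[\mathrm{rej}+\lambda c\mid\text{past},x]\le\phi(\eta(x))+\zeta(1-\lambda/2)_++C\zeta^{1/8}\sqrt\gamma+\frac{C\nu(f-p(x))^2}{\zeta^3\sqrt\gamma}.\tag{15}$$

### C.2. The size of the charges

Under the elementary rule, $Z=\gamma(c-\mathrm{err})$ is at most $\max\{\gamma,\ln(1/\zeta)\}$. By (2), its mean given either label is nonnegative.

If $u=\hat\eta$, then (5) and $\mathbb E[\mathrm{rej}+\lambda\,\mathrm{err}]\ge\phi_{0,\lambda}(\hat\eta)$ give
$$\mathbb EZ\le\gamma h(\hat\eta)/\lambda\le\gamma^{3/2}\zeta^{-1/2}.$$
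Both labels then have probability at least $\zeta$. Hence $\mathbb E[Z\mid y]\le(\gamma/\zeta)^{3/2}$ for $y=0,1$. By (9), whatever the true label law,
$$\mathbb E[(c-b)^2\mid\text{past},x]\le C\zeta^{-2}\gamma^{-1/2}.\tag{16}$$

### C.3. Summing over trials

Let $D(\lambda)=\mathbb E\phi_{\gamma,\lambda}(\eta(X))-\lambda b$, with maximum $r^*=r_\gamma(b)$ at $\lambda^*$. For $\lambda<2$, we have $D(\lambda)\le\lambda(\bar\eta-b)+\sqrt{2\gamma}$, while $r^*\ge2(\bar\eta-b)$. Thus
$$2d(1-\lambda/2)_+\le r^*-D(\lambda)+\sqrt{2\gamma}.$$
Since $\zeta\le d$ and $D\le r^*$, it follows for every $\lambda$ that
$$D(\lambda)+\zeta(1-\lambda/2)_+\le r^*+C\zeta\sqrt\gamma.\tag{17}$$

Let $N\le n$ be the number of trials before step 1 takes effect. The event $\{i\le N\}$ is determined before trial $i$. Put
$$S=\sum_{i\le N}(c_i-b),\qquad G(\lambda)=\mathrm{Rej}_N-r^*N+\lambda S.$$
Each of these trials is rejected with probability at least $\zeta\nu_i$. So (15) and (17) give
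$$\mathbb E\sum_{i\le N}\big(\mathrm{rej}_i+\lambda_i(c_i-b)-r^*\big)\le Cn\Xi.$$
Expanding $(\lambda_{i+1}-\lambda)^2$ and telescoping gives, simultaneously for all $\lambda\in[\zeta,2/b]$,
$$\sum_{i\le N}(\lambda-\lambda_i)(c_i-b)\le\frac2{b^2\beta}+\frac\beta2\sum_{i\le N}(c_i-b)^2.$$
By (16), the right-hand side has mean at most $Cn\Xi$. By (10), both $\lambda^*-d$ and $\lambda^*+d$ belong to $[\zeta,2/b]$. Hence
$$\mathbb EG(\lambda^*)+d\,\mathbb E|S|\le Cn\Xi.$$

By (13), the increments of $G(\lambda^*)$ have nonnegative conditional means. So $G(\lambda^*)$ is a nonnegative variable plus a centred martingale, whose standard deviation is at most $Cn\Xi$ by (16). It follows that $\mathbb E|G(\lambda^*)|$ and $\mathbb E|S|$ are both at most $Cn\Xi$.

If $N<n$, then $S>b(n-N)-1$. So $n-N\le(|S|+1)/b$ in all cases. Proposition 6 now follows from
$$\mathrm{Rej}_n-nr^*=G(\lambda^*)-\lambda^*S+(1-r^*)(n-N).\qquad\square$$

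### C.4. Proof of Proposition 3(b)

Fix $\alpha>0$. By (F1) and (F2), there are a constant $K$ and a value $\gamma'\in[\theta^2/C_0,K\theta^2]$ such that $\gamma'>\kappa/\varepsilon$ and $r_{\gamma'}(\varepsilon-\kappa/\gamma')\le r+\alpha\theta$.

Take $\gamma=\gamma'/w$ for a constant $w<1$. Then $b\ge(1-w)\varepsilon$. If $w$ is close enough to $1$, Proposition 8(b) and (10) give
$$r\le r_\gamma(b)\le r_{\gamma'}(b)+(1-w)\big(\sqrt{\gamma/b}+\mathrm e^\gamma-1\big)\le r+2\alpha\theta.$$
Since $\gamma$ is of order $\theta^2$, Proposition 6 yields
$$\frac1\theta\,\mathbb E\Big|\frac{\mathrm{Rej}_n}n-r\Big|\le2\alpha+C\zeta^{1/8}+C\zeta^{-4}\Big(\frac{\mathcal R_n}{n\theta^2}+L^{-1/2}\Big).$$
Let $n\to\infty$, then $\zeta\to0$, then $\alpha\to0$, and take a diagonal sequence. $\square$

### C.5. Proof of Proposition 7

Reject the first $m=\lceil n\theta^2\rceil$ objects, which costs $o(n\theta)$ rejections. Compute $\hat t$ and $\hat V$ from (1) and (7), using the empirical law of $f_1,\dots,f_m$ in place of the law of $p(X)$.

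Since $m\to\infty$ and $\mathcal R_n/m\to0$, this empirical law converges weakly, in probability, to that of $p(X)$. The objective in (1) therefore converges uniformly on $[0,1/\varepsilon]$. Uniqueness of $t$ gives $\hat t\to t$ and $\hat V\to V$ in probability.

On the remaining trials, run the auditing rejector with $\gamma=(2\kappa^2/\hat V^2)^{1/3}$ and $\zeta=L^{-1/10}$. If these values are undefined or not allowed, reject everything. Proposition 2 applies conditionally on the first $m$ trials and gives strong validity.

Proposition 6 also applies conditionally, with probability tending to one. The conditional value of $\mathcal R_n$ is $O(n^{1/3})$ in probability, so $\Xi/\theta\to0$ in probability. Proposition 5 completes the proof. $\square$

## References

Abe, N., & Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Balseiro, S. R., Lu, H., & Mirrokni, V. (2023). The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research, 71*(1).

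Candès, E. J., Ilyas, A., & Zrnic, T. (2025). Probably approximately correct labels. arXiv preprint.

Cesa-Bianchi, N., Lugosi, G., & Stoltz, G. (2006). Regret minimization under partial monitoring. *Mathematics of Operations Research, 31*(3).

Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory, 16*(1).

Dodge, H. F. (1943). A sampling inspection plan for continuous production. *Annals of Mathematical Statistics, 14*(3).

Foster, D. J., & Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Gangrade, A., Kag, A., Cutkosky, A., & Saligrama, V. (2021). Online selective classification with limited feedback. *NeurIPS*.

Geifman, Y., & El-Yaniv, R. (2017). Selective classification for deep neural networks. *NeurIPS*.

Hallberg Szabadváry, J., Löfström, T., Johansson, U., Sönströd, C., Ahlberg, E., & Carlsson, L. (2025). Classification with reject option: Distribution-free error guarantees via conformal prediction. arXiv:2506.21802.

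Lai, T. L., & Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics, 6*(1).

Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society, 97*(4).

Skalse, J., Pona, E., Simeone, O., & Paoletti, N. (2026). Online conformal prediction beyond feedback. arXiv:2608.07139.

Vovk, V., Gammerman, A., & Shafer, G. (2022). *Algorithmic learning in a random world* (2nd ed.). Springer.

Wald, A., & Wolfowitz, J. (1945). Sampling inspection plans for continuous production which insure a prescribed limit on the outgoing quality. *Annals of Mathematical Statistics, 16*(1).

Waudby-Smith, I., & Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B, 86*(1).

Xu, Z., Karampatziakis, N., & Mineiro, P. (2024). Active, anytime-valid risk controlling prediction sets. *NeurIPS*.

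Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

Zrnic, T., & Candès, E. J. (2024). Active statistical inference. *ICML*.
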